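# An Integral Test for Consistent Density Level Set Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart (2011) states that a histogram algorithm recovers the two clusters at the first split of the cluster tree whenever the level sets are thick of some order $\gamma\in(0,1]$. We determine how much thickness is really needed. On the unit cube in dimension $d\ge2$, the clusters of all distributions in that model with thickness function $\psi$ can be estimated consistently in measure if and only if $\int_0^1\delta^{d-1}\psi(\delta)^{-d}\,d\delta=\infty$. The statement is therefore correct for $\gamma=1$, while for every $\gamma<1$ it is false, and no other algorithm achieves it. When the integral converges, every rule that is consistent for clusters with null boundary misclassifies nearly all the mass of some continuous density at infinitely many sample sizes. Under separation and flatness conditions and mild conditions on $\psi$, the truncated integral also gives the minimax rate, up to constants in the exponent. Finally, a data-dependent trimming step restores consistency on subclasses such as that of the continuous densities. For a convergent integral, no rule can achieve this while keeping the uniform guarantee of the histogram algorithm.

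**Keywords:** Clustering, Density Level Sets, Lower Bounds, Porosity

## 1. Introduction

In the approach to cluster analysis initiated by Hartigan (1975), the clusters of a distribution with density $h$ are the connected components of a level set $\{h\ge\rho\}$. To free the user from choosing $\rho$, Steinwart (2011) proposed to estimate the level $\rho^*$ at which the level sets first fall apart, together with the two clusters $A_1^*,A_2^*$ that appear just above it. The main geometric assumption of that paper is thickness: when a $\delta$-tube is removed from a level set, every point of the level set stays within distance $\psi(\delta)/2$ of what remains, where $\psi(\delta)=2c\delta^\gamma$. Its Theorem 26 asserts that, for every $\gamma\in(0,1]$, a histogram algorithm estimates $\rho^*$ consistently and recovers the clusters up to sets of vanishing measure. The paper ends by asking whether thickness can be dropped when $d\ge2$.

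Later work developed the positive side of this theory. Steinwart (2015) obtained rates and a data-driven choice of the histogram width, and Steinwart et al. (2023) treated kernel estimators and further splits. The consistency result for the clusters in Steinwart (2015) carries an additional hypothesis, namely that closing $A_1^*\cup A_2^*$ adds only a null set. The rates for the clusters further assume a bound on the measure of tubes around the boundaries. We know of no result that decides whether these hypotheses are needed. The lower bounds of Chaudhuri et al. (2014) and Wang et al. (2019) for cluster trees, and of Rigollet and Vert (2009) for level sets, concern worst-case behavior at a given sample size and do not exclude consistency.

We show that the thickness assumption has to be strengthened, and we find the exact amount. For $d\ge2$ and a general thickness function $\psi$, some rule is consistent for all distributions in the model if and only if
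$$\int_0^1\Big(\frac{\delta}{\psi(\delta)}\Big)^d\,\frac{d\delta}{\delta}=\infty ,$$
and in that case the histogram algorithm is such a rule. For $\psi(\delta)\asymp\delta\ln^q(1/\delta)$, the condition reads $q\le1/d$. It fails for every power $\delta^\gamma$ with $\gamma<1$, so for these the second assertion of Theorem 26 is false. The assertion about $\rho^*$ is not affected. Our counterexamples have continuous densities, a known split level, and clusters at a known positive distance. The obstruction is thus different from the familiar difficulty of telling a thin bridge from a narrow gap.

Two further results complete the picture. First, for separated clusters under a flatness condition, and under mild conditions on $\psi$, the integral truncated at $1/n$ determines the minimax risk up to constants in the exponent. No assumption on boundary tubes is needed. Second, we modify the algorithm so that it becomes consistent for all continuous densities in the model, whatever $\psi$ is. On the cube, this removes the boundary hypothesis of Steinwart (2015). When the integral converges, the modification has an unavoidable price: a rule that is consistent for all these densities cannot find the cores of the clusters at a uniform speed.

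Several ingredients are classical. Thickness makes cluster boundaries porous, and our bound on their tubes is of the kind proved by Koskela and Rohde (1997) and Nieminen (2006). Integral tests for null boundaries occur in Jones and Makarov (1995), and our boundaries resemble the Sierpiński carpets of positive area studied by Mackay et al. (2013). Impossibility results for properties of densities go back to Donoho (1988) and Devroye and Lugosi (2002). We also use the mixture method and Assouad's argument, see Tsybakov (2009). The new step in the lower bound is a random perturbation that hides mass on a small set while keeping all level sets connected and thick.

Section 2 introduces the model and the histogram algorithm. Section 3 presents the results, and Section 4 discusses them. All proofs are in the appendix.

## 2. Preliminaries: Clusters, thickness, and clustering rules

Throughout, $X=[0,1]^d$ carries the supremum norm and Lebesgue measure $\mu$. Topological notions are relative to $X$, and $\mathbb B(y,r)$ is the closed ball in $\mathbb R^d$. For $A\subset X$ we write
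$$A^{+\delta}:=\{x\in X:\operatorname{dist}(x,A)\le\delta\},\qquad A^{-\delta}:=X\setminus(X\setminus A)^{+\delta}.$$

### 2.1. Clusters and thickness

Let $P$ be a distribution with density $h$. Following Steinwart (2011), the level set $M_\rho$ is the support of the measure $\mu(\,\cdot\cap\{h\ge\rho\})$. These sets are closed, decrease in $\rho$, and satisfy
$$\mu(\{h\ge\rho\}\setminus M_\rho)=0.\tag{1}$$
The distribution is *regular* at $\rho$ if also $\mu(M_\rho\setminus\{h\ge\rho\})=0$. It is *normal* at $\rho^*$ if $\bigcup_{\rho>\rho^*}M_\rho$ and $\bigcup_{\rho>\rho^*}\operatorname{int}M_\rho$ have the same measure. Upper semicontinuous densities are regular at all levels, and continuous densities are also normal at all levels (Steinwart, 2011, Lemmas 5 and 7). The next definition is equivalent to Definition 16 of that paper.

**Definition 1** *$P$ can be clustered between $\rho^*\ge0$ and $\rho^{**}>\rho^*$ if it is normal at $\rho^*$, regular at all $\rho\in[0,\rho^{**}]$, and:*

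*i) $M_\rho$ is connected for $\rho<\rho^*$.*

*ii) For $\rho\in(\rho^*,\rho^{**}]$, the set $M_\rho$ has exactly two components $A_{\rho,1},A_{\rho,2}$, and $A_{\rho^{**},i}\subset A_{\rho,i}$.*

*iii) $M_{\rho^*}$ is either connected or as in ii).*

*The clusters are $A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A_{\rho,i}$, and we put $A^*:=A_1^*\cup A_2^*$.*

**Definition 2** *A thickness function is a nondecreasing $\psi:(0,1]\to(0,\infty)$ with $\psi(\delta)\ge2\delta$ and $\psi(0+)=0$. The class $\mathcal P(\psi)$ consists of all $P$ that can be clustered between some $\rho^*$ and $\rho^{**}$ and satisfy, for some $\delta_0\in(0,1]$,*
$$\operatorname{dist}(x,M_\rho^{-\delta})<\psi(\delta)/2,\qquad x\in M_\rho,\quad\rho\in[0,\rho^{**}],\quad\delta\in(0,\delta_0].\tag{2}$$
*For $\theta\in(0,1]$, the subclass $\mathcal P(\psi,\theta)$ consists of those $P$ for which $\operatorname{dist}(A_1^*,A_2^*)\ge\theta$ and one can take $\delta_0=\theta$ and $\rho^{**}=\rho^*+\theta$.*

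For $\psi(\delta)=2c\delta^\gamma$ with $c\ge1$, the class $\mathcal P(\psi)$ is exactly the class in Theorem 26 of Steinwart (2011). Our results are expressed in terms of
$$\omega(\delta):=\Big(\frac\delta{\psi(\delta)}\Big)^d,\qquad I_\psi(r):=\int_r^1\omega(\delta)\frac{d\delta}\delta,\qquad r\in[0,1].$$
The following lemma gives this integral a geometric meaning.

**Lemma 3** *Let $P\in\mathcal P(\psi)$, and let $A$ be $A^*$ or one of the sets $M_\rho$ with $\rho\in[0,\rho^{**}]$. With $c_d:=32^{-d}/3$, we have*
$$\mu\big((\partial A)^{+r}\big)\le\frac2{\delta_0}\exp\big(-c_dI_\psi(r)\big),\qquad r\in(0,1].$$

### 2.2. Clustering rules

A *rule* assigns two sets $B_1(D),B_2(D)\subset X$ to every data set $D\in X^n$, $n\ge1$, such that the sets $\{(D,x):x\in B_i(D)\}$ are measurable. It may depend on $\psi$. We put $B(D):=B_1(D)\cup B_2(D)$ and consider the loss
$$\mathcal L_P(D):=\min_\pi\sum_{i=1}^2\mu\big(B_{\pi(i)}(D)\vartriangle A_i^*\big),$$
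where $\pi$ runs over both numberings.

**Definition 4** *A rule is consistent at $P$ if $\mathbb E_{P^n}\mathcal L_P\to0$. It covers cores uniformly if, for every $\theta\in(0,1]$,*
$$\sup_P\ \mathbb E_{P^n}\,\mu\big(M_{\rho^*+\theta}^{-\theta}\setminus B(D)\big)\to0,$$
*where the supremum is over all $P\in\mathcal P(\psi,\theta)$ with a continuous density.*

Since $\mathcal L_P\le2$, consistency is equivalent to $\mathcal L_P\to0$ in probability. Covering cores uniformly is a weak finite sample guarantee. It only concerns points that lie inside a cluster by a fixed vertical and horizontal margin, and it allows any speed of convergence.

We next recall Algorithm 3.1 of Steinwart (2011), which we call the *histogram rule*. Fix a constant $\kappa$ and partition $X$ into at most $\kappa\delta^{-d}$ cells, each of diameter at most $\delta$ and measure at least $\delta^d/\kappa$. Cubes achieve this with $\kappa=2^d$. Let $\hat h$ be the empirical histogram, $\bar h$ its expectation, and $L_\rho:=\{\hat h\ge\rho\}$. Two points of a set belong to the same *$\tau$-component* if a finite chain in the set, with steps shorter than $\tau$, joins them.

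Let $\mathcal S_\rho$ be the collection of $\tau$-components of $L_\rho$ that meet $L_{\rho+2\varepsilon}$. The rule finds the first $\rho_D\in\{0,\varepsilon,2\varepsilon,\dots\}$ with $|\mathcal S_{\rho_D}|\ne1$, sets $\sigma:=\rho_D+2\varepsilon$, and returns the members of $\mathcal S_\sigma$. If there are not exactly two, we let it return two empty sets.

Positive sequences $\delta_n,\varepsilon_n,\tau_n\to0$ are *admissible* if they satisfy the conditions of Theorem 26, that is,
$$\psi(\delta_n)<\tau_n\qquad\text{and}\qquad d\kappa^2\ln\delta_n+2\delta_n^{2d}\varepsilon_n^2n\to\infty.$$
For every $\psi$, one admissible choice is
$$\delta_n=n^{-1/(4d)},\qquad\varepsilon_n=n^{-1/8},\qquad\tau_n=2\psi(\delta_n).\tag{3}$$

The next proposition records what the histogram rule always achieves. For powers $\psi$, it is essentially contained in Steinwart (2011, 2015). We prove it because we need general $\psi$.

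**Proposition 5** *With admissible parameters, the histogram rule covers cores uniformly. For every $P\in\mathcal P(\psi)$ and a suitable numbering, it satisfies*
$$\rho_D\to\rho^*,\qquad\mu\big(A_i^*\setminus B_i(D)\big)\to0,\qquad\mu\big(B(D)\setminus\overline{A^*}\big)\to0$$
*in probability. In particular, it is consistent at $P$ if $\mu(\partial A^*)=0$.*

## 3. The integral test and its consequences

Proposition 5 leaves open what happens on the boundary of the clusters. The following lower bound shows that no rule can close this gap when the integral converges.

**Theorem 6** *Let $d\ge2$, $I_\psi(0)<\infty$, and $\alpha\in(0,1)$. There is a $\theta>0$ with the following property. Suppose that a rule satisfies at least one of these conditions:*

*a) It is consistent at every $P\in\mathcal P(\psi)$ with $\mu(\partial A^*)=0$.*

*b) It covers cores uniformly.*

*Then there are a $P\in\mathcal P(\psi,\theta)$ with a continuous density and a set $Z\subset\overline{A_1^*}\setminus A^*$ with $\mu(Z)\ge P(Z)\ge1-\alpha$ such that*
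$$\liminf_{n\to\infty}\mathbb E_{P^n}\,\mu\big(Z\setminus B(D)\big)=0.$$
*In particular, $\limsup_n\mathbb E_{P^n}\mathcal L_P\ge1-\alpha$. Under a), we can also achieve $\liminf_n\mathbb E_{P^n}\mathcal L_P=0$.*

Under *a)*, the output includes $Z$ along one sequence of sample sizes and excludes it along another, so it converges to no pair of sets at all. It therefore does not help to redefine the clusters, as long as the definition is kept for clusters with null boundary.

The proof rests on the following idea. If the integral converges, a dense family of small cubes of tiny total volume is enough to certify thickness. The rule must eventually include a large box on which the density exceeds $\rho^*$ by a small constant. Once it does so, we move this excess mass onto a sparse random family of thin slabs. At the given sample size the move is invisible, although most of the box now lies outside the clusters. We then repeat the step with a much smaller excess.

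Together with Lemma 3 and Proposition 5, this gives our main result.

**Theorem 7** *Let $d\ge2$ and let $\psi$ be a thickness function. The following are equivalent:*

*i) $I_\psi(0)=\infty$.*

*ii) $\mu(\partial A^*)=0$ for all $P\in\mathcal P(\psi)$.*

*iii) For all admissible parameters, the histogram rule is consistent at all $P\in\mathcal P(\psi)$.*

*iv) Some rule is consistent at all $P\in\mathcal P(\psi)$.*

*v) Some rule covers cores uniformly and is consistent at all $P\in\mathcal P(\psi)$ with a continuous density.*

**Corollary 8** *On $[0,1]^d$ with $d\ge2$, Theorem 26 of Steinwart (2011) holds for $\gamma=1$. For every $\gamma<1$, $c\ge1$, and every admissible choice of parameters, its assertion about the clusters fails for some continuous density. For these $\gamma$, no other rule satisfies that assertion either.*

The gap in the original proof is at its inequality (24), which bounds $\mu(M_{\rho-\varepsilon}^{+\delta}\setminus A^*)$. The bound holds for each fixed $\rho>\rho^*$ once $\varepsilon$ and $\delta$ are small, but it is then used uniformly in $\rho$.

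The integral test has a quantitative version. Let $\mathcal F(\psi,\theta)$ consist of those $P\in\mathcal P(\psi,\theta)$ for which
$$\mu(A^*\setminus M_{\rho^*+s})\le s/\theta,\qquad s\in(0,\theta].$$
This is a one-sided form of the flatness condition of Polonik (1995), with exponent one.

**Theorem 9** *Let $d\ge2$. There are $c_1,c_2>0$, depending only on $d$, such that the following holds. Let $\psi$ be a thickness function such that $\psi(\delta)/\delta$ is nonincreasing and at least $32$ for small $\delta$. Then, for every sufficiently small $\theta$, there are $C_1,C_2>0$ such that, for all large $n$,*
$$C_1e^{-c_1I_\psi(1/n)}\le\inf_{\rm rules}\ \sup_{P\in\mathcal F(\psi,\theta)}\mathbb E_{P^n}\mathcal L_P\le C_2e^{-c_2I_\psi(1/n)}.$$
*The histogram rule with the parameters (3) attains the upper bound.*

For $\psi(\delta)=2c\delta$ with $c\ge16$, the minimax risk is thus $n^{-\Theta(c^{-d})}$, so the thickness *constant* determines the exponent. For $\psi(\delta)=32\delta\ln^q(e/\delta)$ we obtain:

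| exponent | minimax risk |
|---|---|
| $0\le q<1/d$ | $\exp(-\Theta(\ln^{1-qd}n))$ |
| $q=1/d$ | $(\ln n)^{-\Theta(1)}$ |
| $1/d<q\le1$ | bounded away from $0$ |

Finally, we show that the uniformity in part *v)* of Theorem 7 cannot be omitted. Rigollet and Vert (2009) remove a plateau from a level set estimate by raising the level by an offset that depends on the smoothness of the density. We have no smoothness, but thickness allows us to compute an offset from the data. Fix $\Delta>0$ and run the histogram rule. For $x$ in a cell $E$, let
$$U(x):=\varepsilon+\max\{\hat h|_{E'}:E'\text{ is a cell with }\operatorname{dist}(E,E')\le\tau\}.$$
The *trimmed rule* returns
$$\tilde B_i(D):=B_i(D)\cap\{\hat h>\sigma+\sqrt{e_D}\},\qquad\text{where}\quad e_D:=\int_{\{U\le\sigma+\Delta\}}(U-\hat h+\varepsilon)\,d\mu.$$
At low levels, thickness makes $U$ an upper bound for $h$. The $L_1$-error of an upper bound is a difference of masses, and this difference can be observed.

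**Theorem 10** *Let $d\ge1$, let $\psi$ be any thickness function, and let the parameters be admissible. The trimmed rule is consistent at every $P\in\mathcal P(\psi)$ that is regular at all levels in $[0,\rho^*+2\Delta]$. This includes all $P\in\mathcal P(\psi)$ with an upper semicontinuous density, and all those with $\rho^{**}-\rho^*\ge2\Delta$.*

Steinwart (2015) assumes regularity at every level. On the cube, Theorem 10 therefore removes the boundary hypothesis of that paper, by changing the algorithm.

## 4. Discussion

When the integral diverges, the histogram rule is consistent on the whole model. When it converges and $d\ge2$, one has to choose. The histogram rule covers cores uniformly and handles all clusters with null boundary. The trimmed rule handles all continuous densities in the model. By Theorem 6, no rule combines the last property with either of the first two.

Some questions remain open.

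- Our counterexamples are continuous, but we have no control of their modulus of continuity. For Hölder densities, how fast can a consistent rule cover the cores?
- The constants $c_1$ and $c_2$ in Theorem 9 differ. The exact exponent for $\psi(\delta)=2c\delta$ is not determined.
- The integral test uses the geometry of the cube. We do not know its counterpart on general compact metric spaces with uniform partitions.

## Appendix A. Proofs related to cluster boundaries

**Proof of Lemma 3** Put $F:=\partial A$, which we may assume to be nonempty, and $m(r):=\mu(F^{+r})$. Fix $\delta\le\delta_0$ and $x\in F^{+\delta/2}$. Choose $x'\in F$ with $\|x-x'\|\le\delta/2$.

Some point of $A$ lies within $\psi(\delta)/2$ of $x'$. It belongs to a level set $M_\rho\subset A$ with $\rho\le\rho^{**}$, so (2) gives a $y\in M_\rho^{-\delta}$ with $\|x'-y\|\le\psi(\delta)$. Since $\operatorname{dist}(y,F)>\delta$, the segment from $x'$ to $y$ contains a point $z$ with $\operatorname{dist}(z,F)=\delta$.

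The open ball in $X$ with center $z$ and radius $\delta/2$ has measure at least $(\delta/2)^d$. It is contained both in $Y:=F^{+2\delta}\setminus F^{+\delta/2}$ and in $\mathbb B(x,2\psi(\delta))$. Fubini's theorem thus yields
$$m(\delta/2)\,(\delta/2)^d\le\int_{F^{+\delta/2}}\mu\big(Y\cap\mathbb B(x,2\psi(\delta))\big)\,dx\le\mu(Y)\,(4\psi(\delta))^d.$$
Consequently,
$$m(2\delta)\ge\big(1+8^{-d}\omega(\delta)\big)\,m(\delta/2)\ge\exp\big(8^{-d}\omega(\delta)/2\big)\,m(\delta/2).$$

Suppose that $2r\le\delta_0$. We apply the last inequality to all $\delta=2\cdot4^jr\le\delta_0$ with $j\ge0$. Since $\psi$ is nondecreasing, $\omega\le4^d\omega(\delta)$ on $[\delta,4\delta]\cap(0,1]$. These intervals cover $[2r,\delta_0]$, and $2\ln4<3$. Hence
$$1\ge m(r)\exp\Big(c_d\int_{2r}^{\delta_0}\omega(\delta)\frac{d\delta}\delta\Big).$$
Because $\omega\le1$, the integral is at least $I_\psi(r)-\ln(2/\delta_0)$, and the claim follows. If $2r>\delta_0$, then $I_\psi(r)\le\ln(2/\delta_0)$ and the claimed bound is at least $1$. ∎

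## Appendix B. Proofs related to the histogram rule and its trimming

Let $\Omega_n$ be the event $\|\hat h-\bar h\|_\infty<\varepsilon$. Hoeffding's inequality and a union bound give (Steinwart, 2011, Theorem 22)
$$P^n(\Omega_n)\ge1-2\kappa\delta^{-d}\exp(-2\delta^{2d}\varepsilon^2n/\kappa^2).\tag{4}$$
For admissible parameters this tends to $1$, uniformly in $P$. Moreover, $\|\hat h-h\|_1\to0$ in probability. Indeed, cell averaging is a contraction of $L_1$ and converges uniformly for continuous functions, so $\|\bar h-h\|_1\to0$.

We use two facts about $\bar h$ for $P\in\mathcal P(\psi)$:
$$\bar h\ge\rho\ \text{ on }M_\rho^{-\delta}\quad\text{for }\rho\in[0,\rho^{**}],\qquad\text{and every cell with }\bar h\ge s\text{ meets }M_s.\tag{5}$$
The first holds by regularity, since the cell of a point in $M_\rho^{-\delta}$ lies in $M_\rho$. The second holds for all real $s$, since by (1) we have $h<s$ almost everywhere on a cell that misses $M_s$.

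The next lemma condenses the analysis in Theorems 24 and 25 of Steinwart (2011).

**Lemma 11** *Let $P\in\mathcal P(\psi)$, $\delta\le\delta_0$, and $\tau>\psi(\delta)$. Let $t>\rho^*$ satisfy $t+7\varepsilon\le\rho^{**}$ and $\operatorname{dist}(A_{t,1},A_{t,2})\ge\tau+2\delta$. On $\Omega_n$ we have $\sigma\in[\rho^*+\varepsilon,t+4\varepsilon]$ and $|\mathcal S_\sigma|=2$. With a numbering that does not depend on $t$,*
$$L_\sigma\cap A_{t+5\varepsilon,i}\subset B_i(D)\subset(A^*)^{+\delta},\qquad M_{t+5\varepsilon}^{-\delta}\subset L_\sigma.$$

**Proof of Lemma 11** Let $\rho\in[0,\rho^{**}-3\varepsilon]$ and let $A$ be a component of $M_{\rho+\varepsilon}$. By (2) and (5), each $x\in A$ has a point $y(x)\in M_{\rho+\varepsilon}^{-\delta}\subset L_\rho$ at distance less than $\psi(\delta)/2$. Since $A$ is connected, any two of its points are joined by a chain in $A$ with steps shorter than $\tau-\psi(\delta)$. All $y(x)$ therefore lie in one $\tau$-component $C_\rho(A)$ of $L_\rho$. This component contains every point of $L_\rho$ whose distance from $A$ is at most $\psi(\delta)/2$.

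We claim that
$$\mathcal S_\rho=\{C_\rho(A):A\text{ is a component of }M_{\rho+\varepsilon}\}.\tag{6}$$
The inclusion $\subset$ follows from $L_{\rho+2\varepsilon}\subset M_{\rho+\varepsilon}^{+\delta}$ and $\delta\le\psi(\delta)/2$. Conversely, $A$ meets $M_{\rho^{**}}$. By (2), some point of $M_{\rho^{**}}^{-\delta}\subset L_{\rho+2\varepsilon}$ then lies within $\psi(\delta)/2$ of $A$, and hence in $C_\rho(A)$.

By (6), $|\mathcal S_\rho|\in\{1,2\}$, and $|\mathcal S_\rho|=1$ if $\rho+\varepsilon<\rho^*$. Now let $\rho\ge t+\varepsilon$. Then $L_\rho\subset A_{t,1}^{+\delta}\cup A_{t,2}^{+\delta}$, and these two sets are at distance at least $\tau$. For $x\in A_{\rho+\varepsilon,i}$, the point $y(x)$ lies in $M_t$ and closer than $\tau$ to $A_{t,i}$, so it lies in $A_{t,i}$. Thus $|\mathcal S_\rho|=2$. It follows that $\rho^*-\varepsilon\le\rho_D\le t+2\varepsilon$ and $|\mathcal S_{\rho_D}|=2$.

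In particular, $\rho^*+\varepsilon\le\sigma\le t+4\varepsilon\le\rho^{**}-3\varepsilon$, so (6) applies to $\sigma$. Put $B_i(D):=C_\sigma(A_{\sigma+\varepsilon,i})$. This set is contained in $C_{\rho_D}(A_{\rho_D+\varepsilon,i})$. The latter sets are the two members of $\mathcal S_{\rho_D}$, so $B_1(D)\ne B_2(D)$.

The first and last inclusions of the lemma follow from $\sigma+\varepsilon\le t+5\varepsilon$. Finally, let $\varepsilon':=\|\hat h-\bar h\|_\infty<\varepsilon$. Then $\sigma-\varepsilon'>\rho^*$, and (5) gives $L_\sigma\subset M_{\sigma-\varepsilon'}^{+\delta}\subset(A^*)^{+\delta}$. ∎

**Proof of Proposition 5** For all $n$ beyond a threshold that does not depend on $P\in\mathcal P(\psi,\theta)$, Lemma 11 applies with $t=\rho^*+\varepsilon_n$. It gives $M_{\rho^*+\theta}^{-\theta}\subset B(D)$ on $\Omega_n$. By (4), the rule covers cores uniformly.

Now fix $P\in\mathcal P(\psi)$. For each $t\in(\rho^*,\rho^{**})$, Lemma 11 applies for large $n$, because $A_{t,1}$ and $A_{t,2}$ are disjoint compact sets. Hence $\rho_D\to\rho^*$ and $\sigma\to\rho^*$ in probability. The sets $(A^*)^{+\delta}$ decrease to $\overline{A^*}$ as $\delta\downarrow0$, which gives the third limit.

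For the second limit, fix $\rho^*<t<t'<u\le\rho^{**}$. With probability tending to one, $B_i(D)\supset A_{u,i}\cap\{\hat h>t'\}$. By regularity, $h\ge u$ almost everywhere on $A_{u,i}$, so
$$\mu\big(A_{u,i}\cap\{\hat h\le t'\}\big)\le\frac{\|\hat h-h\|_1}{u-t'}\to0\quad\text{in probability}.\tag{7}$$
Since $A_{u,i}\uparrow A_i^*$ as $u\downarrow\rho^*$, the second limit follows.

If $B_1,B_2$ are disjoint, then $B_1\cap A_2^*\subset A_2^*\setminus B_2$, and likewise with the indices exchanged. Therefore
$$\sum_i\mu(B_i\vartriangle A_i^*)\le2\sum_i\mu(A_i^*\setminus B_i)+\mu\big((B_1\cup B_2)\setminus A^*\big).\tag{8}$$
This proves the last assertion. ∎

**Proof of Theorem 10** Put $\lambda:=\rho^*+2\Delta$. We take $n$ large and work on the event that $\Omega_n$ holds and $\rho^*<\sigma\le\rho^*+\Delta$. Its probability tends to one.

*Step 1: Two properties of $U$.* By (2) and (5), $U\ge\rho$ on $M_\rho$ for all $\rho\in[0,\rho^{**}]$. Applying (1) to rational levels gives
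$$U\ge\min\{h,\rho^{**}\}\quad\text{almost everywhere}.\tag{9}$$
By the second part of (5), $\{U\ge s\}$ is contained in the deterministic set $T_n(s):=M_{s-2\varepsilon_n}^{+(\tau_n+2\delta_n)}$. For $0<s'<s\le\lambda$, closedness of $M_{s'}$ and regularity at $s'$ give
$$\limsup_n\mu\big(T_n(s)\setminus\{h\ge s\}\big)\le\mu\big(M_{s'}\setminus\{h\ge s\}\big)=\mu(\{s'\le h<s\}).$$
Letting $s'\uparrow s$, we obtain
$$\mu\big(T_n(s)\setminus\{h\ge s\}\big)\to0,\qquad s\in(0,\lambda].\tag{10}$$

*Step 2: The offset vanishes.* Since $\sigma+\Delta\le\lambda$,
$$e_D\le\int(\min\{U,\lambda\}-h)_+\,d\mu+\|\hat h-h\|_1+\varepsilon_n.$$
The integral equals $\int_0^\lambda\mu(\{h<s\le U\})\,ds$, which is at most $\int_0^\lambda\mu(T_n(s)\setminus\{h\ge s\})\,ds$. By (10) and dominated convergence, $e_D\to0$ in probability. Hence $\sigma+\sqrt{e_D}\to\rho^*$, and the argument around (7) shows $\mu(A_i^*\setminus\tilde B_i(D))\to0$ in probability.

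*Step 3: The offset suffices.* Put $u_0:=\min\{\rho^{**},\rho^*+\Delta\}$. The set $\{U<u_0\}$ is a union of cells, and by (9) we have $U\ge h$ almost everywhere on it. The integrand defining $e_D$ is nonnegative, so
$$\int_{\{U<u_0\}}|U-h|\,d\mu=\int_{\{U<u_0\}}(U-\bar h)\,d\mu\le e_D.$$
By (1), $h\le\rho^*<\sigma$ almost everywhere outside $A^*$. Thus $U-h>\sqrt{e_D}$ almost everywhere on $(\tilde B_1\cup\tilde B_2)\setminus A^*$. Markov's inequality on $\{U<u_0\}$ now gives
$$\mu\big((\tilde B_1\cup\tilde B_2)\setminus A^*\big)\le\sqrt{e_D}+\mu\big(T_n(u_0)\setminus\{h\ge u_0\}\big),$$
which tends to zero in probability. We conclude by (8). ∎

## Appendix C. Proofs related to the construction of thick distributions

In this appendix $d\ge2$, and $\psi(\delta)\ge32\delta$ for all small $\delta$. Monotonicity of $\psi$ gives
$$\omega(\delta)\le2^{d+1}\int_{\delta/2}^\delta\omega(u)\frac{du}u.\tag{11}$$
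If $I_\psi(0)<\infty$, then $\omega(\delta)\to0$ by (11), so the assumption on $\psi$ holds automatically.

Fix $\eta\in\{2^{-4},2^{-5},\dots\}$ and put
$$a_0:=\eta/4,\qquad Q:=[5\eta,1]\times[0,1]^{d-1},\qquad\Phi:=\{x\in Q:x_1=5\eta\}.$$
Let $r_k:=2^{-k}$, let $s_k$ be the largest integer power of two not exceeding $\psi(r_k/8)/2$, and put $p_k:=r_k/s_k$. The sequence $(s_k)$ is nonincreasing and tends to zero.

Fix $k_0$ so large that $s_{k_0}\le\eta$ and $\psi(\delta)\ge32\delta$ for $\delta\le r_{k_0}$. Then $p_k\le1/2$ for $k\ge k_0$, and $\delta_0:=r_{k_0}/4\le\eta/8$. Since $s_k>\psi(r_k/8)/4$, we have $p_k^d\le32^d\omega(r_k/8)$. By (11),
$$\sum_{k=k_0}^Jp_k^d\le2\cdot64^d\int_{r_J/16}^{r_{k_0}/8}\omega(\delta)\frac{d\delta}\delta.\tag{12}$$

We call a compact connected set $K$ with $\Phi\subset K\subset Q$ *good* if, for all $x\in K$ and $\delta\in(0,\delta_0]$, there is a $y\in Q$ with
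$$\|x-y\|<\psi(\delta)/2\qquad\text{and}\qquad\mathbb B(y,2\delta)\cap Q\subset K.\tag{13}$$
The set $Q$ is good. Let $\mathcal G$ be the class of continuous $g:Q\to[0,a_0]$ such that $\{g\ge t\}$ is good for every $t\in(0,a_0]$. For $b>0$, define $\Lambda_{K,b}(x):=(1-\operatorname{dist}(x,K)/b)_+$ on $Q$. We write $\vee$ for the maximum.

**Lemma 12** *Let $K$ be good, $b>0$, $a\in(0,a_0]$, and $g\in\mathcal G$. Then $a_0\Lambda_{K,b}\in\mathcal G$ and $g\vee a\Lambda_{K,b}\in\mathcal G$.*

**Proof of Lemma 12** A union of two good sets is good, because both contain $\Phi$. The nonempty level sets of $\Lambda_{K,b}$ at positive levels are the sets $K^{+r}\cap Q$ with $0\le r<b$. It thus suffices to show that these are good. They are compact, and they are connected because $Q$ is convex.

Let $x\in K^{+r}\cap Q$. Choose $x'\in K$ with $\|x-x'\|\le r$, and let $y$ satisfy (13) for $x'$. Let $z$ be the point on the segment from $y$ to $x$ at distance $\min\{r,\|x-y\|\}$ from $y$. Then $\|x-z\|\le\|x'-y\|<\psi(\delta)/2$. By convexity of $Q$,
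$$\mathbb B(z,2\delta)\cap Q\subset\mathbb B(y,2\delta+r)\cap Q\subset K^{+r}.\qquad∎$$

We now turn functions on $Q$ into densities on $X$. Let $\chi_1$ be $0$ on $[0,3\eta]$ and $1$ on $[4\eta,5\eta]$. Let $\chi_2$ be $1$ on $[0,\eta]$ and $0$ on $[2\eta,5\eta]$. Both are interpolated linearly in between. For a measurable $g:Q\to[0,a_0]$, put
$$h_g(x):=1-\eta+\begin{cases}g(x),&x\in Q,\\ a_0\chi_1(x_1)+\beta_g\chi_2(x_1),&x\notin Q,\end{cases}\qquad\beta_g:=\frac23\Big(1-\frac1\eta\int_Qg\,d\mu\Big)-a_0.$$
Here $\beta_g\in[1/4,1]$. Each $\chi_i$ has integral $3\eta/2$, so $h_g$ is a probability density bounded by $2$. Let $P_g$ be its distribution. We have
$$\|h_g-h_{g'}\|_1\le2\|g-g'\|_1,\qquad\text{and hence}\qquad\operatorname{TV}(P_g^n,P_{g'}^n)\le n\|g-g'\|_1.\tag{14}$$
If $g\in\mathcal G$, then $g=a_0$ on $\Phi$, so $h_g$ is continuous.

**Lemma 13** *Let $g:Q\to[0,a_0]$ be measurable, let $t_0\in(0,a_0]$, and suppose that $\{g\ge t\}$ is good for all $t\in(0,t_0]$. Suppose also that $g\in\mathcal G$ or that these sets are finite unions of boxes. Then $P_g\in\mathcal P(\psi,\theta)$ for all $\theta\le\min\{t_0,\delta_0\}$, with $\rho^*=1-\eta$ and*
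$$A_1^*=\{g>0\}\cup\{3\eta<x_1\le5\eta\},\qquad A_2^*=\{x_1<2\eta\}.$$

**Proof of Lemma 13** For $\rho\le1-\eta$ we have $M_\rho=\{h_g\ge\rho\}=X$, and all conditions at these levels hold. For $\rho=1-\eta+t$ with $t\in(0,t_0]$,
$$\{h_g\ge\rho\}=\Big(\{g\ge t\}\cup\{3\eta+\eta t/a_0\le x_1\le5\eta\}\Big)\ \cup\ \{x_1\le2\eta-\eta t/\beta_g\}.\tag{15}$$
This set is closed, and its components are the bracketed set and the last set.

For $\delta\le\delta_0$, each of its points $x$ is closer than $\psi(\delta)/2$ to some $y\in X$ with $\mathbb B(y,2\delta)\cap X\subset\{h_g\ge\rho\}$. For $x\in\{g\ge t\}$ this follows from (13), because the part of $\mathbb B(y,2\delta)\cap X$ outside $Q$ lies in $\{4\eta\le x_1\le5\eta\}$. Any other $x$ lies in one of the two boxes in (15), whose sides are at least $\eta\ge4\delta$. It thus lies in a cube of side $4\delta$ inside that box, and we take the center of this cube as $y$.

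It follows that (15) is the closure of its interior and therefore equals $M_\rho$. This proves regularity, (2), and the formulas for the clusters, which are at distance $\eta$. If $g\in\mathcal G$, normality follows from continuity. Otherwise it holds because the sets $M_{\rho^*+t_0/j}$, $j\ge1$, have null boundaries. ∎

It remains to build good sets of small measure. For $k\ge k_0$, divide $Q$ into dyadic cubes $z+[0,s_k]^d$. Taking unions over these cubes, define the *beads* and the *walls*
$$W_k:=\bigcup_z\big(z+[0,r_k]^d\big),\qquad H_k:=\bigcup_z\big(z+\{x\in[0,s_k]^d:\min_ix_i\le r_k\}\big).$$
Then $\mu(W_k)\le p_k^d$ and $\mu(H_k)\le dp_k$.

For $J\ge k_0$, divide $Q$ into the $\mu(Q)/r_J$ *slabs*
$$S_j:=\{x\in Q:(j-1)r_J\le x_1-5\eta\le jr_J\}.$$
For a vector $\xi$ of zeros and ones indexed by the slabs, put
$$N_J:=H_J\cup\bigcup_{k=k_0}^JW_k,\qquad S_\xi:=\bigcup_{j:\,\xi_j=1}S_j,\qquad K_{J,\xi}:=N_J\cup S_\xi.$$

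**Lemma 14** *Every $K_{J,\xi}$ is good.*

**Proof of Lemma 14** The set $H_J$ is a union of layers $\{x\in Q:z_i\le x_i\le z_i+r_J\}$ in all $d$ coordinate directions. Layers in different directions intersect, so $H_J$ is connected because $d\ge2$. It contains $\Phi$ and meets every slab. It also contains the corner $z$ of every bead of $W_k$ with $k\le J$, because $s_k$ is a multiple of $s_J$. Hence $K_{J,\xi}$ is connected.

Let $x\in K_{J,\xi}$ and $\delta\le\delta_0$. Choose $k\ge k_0$ with $r_k/8<\delta\le r_k/4$. If $k\le J$, take a dyadic cube of side $s_k$ in $Q$ that contains $x$, and let $y$ be the center of its bead. Then $\mathbb B(y,2\delta)\subset W_k$ and $\|x-y\|<s_k\le\psi(\delta)/2$.

If $k>J$, we use that $K_{J,\xi}$ is a union of cubes of side $r_J\ge4\delta$. Thus $x$ lies in a cube of side $4\delta$ inside $K_{J,\xi}$. Its center $y$ satisfies $\|x-y\|\le2\delta<\psi(\delta)/2$. ∎

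## Appendix D. Proofs related to the integral test

Until the end of the proof of Theorem 6, assume $d\ge2$ and $I_\psi(0)<\infty$. Choose $\eta\le\alpha/9$ in Appendix C. By (12), we can take $k_0$ so large that $\sum_{k\ge k_0}p_k^d\le\eta$. The set $W:=\bigcup_{k\ge k_0}W_k$ then satisfies $\mu(W)\le\eta$, and
$$\mu(N_J\vartriangle W)\le dp_J+\sum_{k>J}p_k^d\to0\qquad(J\to\infty).\tag{16}$$
For each $J$, choose $b_J>0$ such that
$$\mu\big(K_{J,\xi}^{+b_J}\setminus K_{J,\xi}\big)\le1/J\tag{17}$$
for all of the finitely many $\xi$, and write $\Lambda_{J,\xi}:=\Lambda_{K_{J,\xi},b_J}$.

Fix a rule that satisfies *a)* or *b)* of Theorem 6, and put
$$R_n(g):=\mathbb E_{P_g^n}\,\mu\big(Q\setminus B(D)\big).$$
By (14), $|R_n(g)-R_n(g')|\le n\|g-g'\|_1$. The following lemma is the key step.

**Lemma 15** *Let $g\in\mathcal G$, $a\in(0,a_0]$, $v\in(0,1)$, and $\ell\ge1$. There are $n\ge\ell$, $J\ge\ell$, and $\xi$ such that $g_{J,\xi}:=g\vee a\Lambda_{J,\xi}$ belongs to $\mathcal G$ and satisfies*
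$$R_n(g_{J,\xi})\le1/\ell,\qquad\mu\big(\{\Lambda_{J,\xi}>0\}\setminus W\big)\le3v.$$

**Proof of Lemma 15** All $g_{J,\xi}$ belong to $\mathcal G$ by Lemmas 12 and 14. Define
$$\Gamma(u):=(1-v)u+v(u\vee a),\qquad G:=g\vee a\mathbf 1_W,\qquad f:=\Gamma\circ G.$$
The map $\Gamma$ is an increasing homeomorphism from $[0,a_0]$ onto $[av,a_0]$.

*Step 1: $R_n(f)\to0$.* Suppose that *a)* holds. Since $f\ge av$ on $Q$, Lemma 13 applies with $t_0=av$. It shows that $P_f\in\mathcal P(\psi)$, with the two boxes $\{x_1>3\eta\}\supset Q$ and $\{x_1<2\eta\}$ as clusters. Consistency at $P_f$ gives $R_n(f)\to0$.

Suppose that *b)* holds, and let $f_J:=\Gamma\circ g_{J,0}$. Each set $\{f_J\ge t\}$ with $t\in(0,a_0]$ is either $Q$ or a set $\{g_{J,0}\ge t'\}$ with $t'\in(0,a_0]$. Hence $f_J\in\mathcal G$. With $\theta':=\min\{\delta_0,av\}$, all $P_{f_J}$ lie in $\mathcal P(\psi,\theta')$ and have continuous densities. Since $f_J\ge av$, their level sets $M_{\rho^*+\theta'}$ contain $\{x_1\ge4\eta\}$, so $Q\subset M_{\rho^*+\theta'}^{-\theta'}$. Thus $\sup_JR_n(f_J)\to0$. By (16) and (17), $f_J\to f$ in $L_1$, and so $R_n(f)\le\sup_JR_n(f_J)\to0$.

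In both cases, we can fix an $n\ge\ell$ with $R_n(f)\le1/(4\ell)$. From now on $n$ stays fixed and $J\to\infty$.

*Step 2: Random slabs imitate $f$.* Let the $\xi_j$ be independent Bernoulli variables with mean $v$, and put $G_\xi:=G\vee a\mathbf 1_{S_\xi}$. At interior points of the slabs we have $\mathbb E_\xi G_\xi=f$, and the values of $G_\xi$ in the interiors of different slabs are independent. Let $\tilde h_\xi$ equal $1-\eta+G_\xi$ on $Q$ and $h_f$ outside $Q$. Then
$$\mathbb E_\xi\prod_{i=1}^n\tilde h_\xi(z_i)=\prod_{i=1}^nh_f(z_i)$$
for almost all $(z_1,\dots,z_n)\in X^n$ that have no two points in the same slab. The remaining tuples have measure at most $n^2r_J$, and both sides lie in $[0,2^n]$. Hence
$$\big\|\mathbb E_\xi\tilde h_\xi^{\otimes n}-h_f^{\otimes n}\big\|_1\le2^nn^2r_J\to0.\tag{18}$$

Next we compare $\tilde h_\xi$ with the density $h_{g_{J,\xi}}$. By the definition of $\beta_g$,
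$$\|\tilde h_\xi-h_{G_\xi}\|_1=\Big|\int_Q(G_\xi-f)\,d\mu\Big|.$$
This integral is a sum of at most $1/r_J$ independent centered terms, each bounded by $r_J$. Its expected absolute value is therefore at most $\sqrt{r_J}$. Moreover, (14) and (17) give
$$\|h_{G_\xi}-h_{g_{J,\xi}}\|_1\le2\big(\mu(N_J\vartriangle W)+1/J\big).$$
All these functions take values in $[0,2]$. Telescoping the products and using (16) yields
$$\mathbb E_\xi\big\|\tilde h_\xi^{\otimes n}-h_{g_{J,\xi}}^{\otimes n}\big\|_1\le n2^{n-1}\,\mathbb E_\xi\|\tilde h_\xi-h_{g_{J,\xi}}\|_1\to0.$$
Together with (18), this shows that the mixture $\mathbb E_\xi P^n_{g_{J,\xi}}$ converges to $P_f^n$ in total variation. In particular, $\mathbb E_\xi R_n(g_{J,\xi})\to R_n(f)$.

*Step 3: Choice of $\xi$.* For large $J$, Markov's inequality shows that $R_n(g_{J,\xi})>1/\ell$ has probability at most $1/3$. The variable $\mu(S_\xi)$ has mean at most $v$ and variance at most $r_J$. For large $J$, the event $\mu(S_\xi)>2v$ therefore also has probability at most $1/3$. Take a $\xi$ outside both events. Then
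$$\mu\big(\{\Lambda_{J,\xi}>0\}\setminus W\big)\le2v+dp_J+1/J,$$
which is at most $3v$ for large $J$. ∎

**Proof of Theorem 6** We take $\theta:=\delta_0$, which does not depend on the rule. Start with $g_0:=a_0\Lambda_{J_0,0}\in\mathcal G$, where $J_0$ is so large that $\mu(\{g_0>0\}\setminus W)\le\eta$.

For $\ell\ge1$, suppose that $g_{\ell-1}$ and the sample sizes $n_j,m_j$ for $1\le j<\ell$ have been chosen. Pick $a_\ell\in(0,a_{\ell-1}/2]$ with
$$a_\ell\max\{n_j,m_j\}\le1/j,\qquad1\le j<\ell.\tag{19}$$
Apply Lemma 15 with $g=g_{\ell-1}$, $a=a_\ell$, and $v=2^{-\ell}\eta/3$. This gives $n_\ell\ge\ell$, $J_\ell\ge\ell$, and a function $g_\ell\in\mathcal G$ with $R_{n_\ell}(g_\ell)\le1/\ell$.

Write $P_\ell:=P_{g_\ell}$. The set $\{g_\ell>0\}$ is a finite union of boxes, so the clusters of $P_\ell$ have null boundary. If *a)* holds, we can therefore choose $m_\ell\ge\ell$ with $\mathbb E_{P_\ell^{m_\ell}}\mathcal L_{P_\ell}\le1/\ell$. Otherwise put $m_\ell:=\ell$.

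Let $g:=\sup_\ell g_\ell$. Since $g_\ell\le g\le g_\ell\vee a_{\ell+1}$, we have $\|g-g_\ell\|_\infty\le a_{\ell+1}\to0$, and $\{g\ge t\}=\{g_\ell\ge t\}$ whenever $t>a_{\ell+1}$. Hence $g\in\mathcal G$. By Lemma 13, $P:=P_g$ lies in $\mathcal P(\psi,\theta)$, and it has a continuous density.

Put $Z:=\{x\in Q:g(x)=0\}$. We have
$$\mu(\{g>0\})\le\mu(W)+\eta+\sum_{\ell\ge1}2^{-\ell}\eta\le3\eta.$$
Thus $\mu(Z)\ge1-8\eta$ and $P(Z)=(1-\eta)\mu(Z)\ge1-\alpha$. The set $\{g>0\}$ contains all the walls $H_{J_\ell}$, so it is dense in $Q$. Consequently, $Z\subset\overline{A_1^*}\setminus A^*$.

By (19),
$$\mathbb E_{P^{n_\ell}}\,\mu\big(Z\setminus B(D)\big)\le R_{n_\ell}(g)\le R_{n_\ell}(g_\ell)+n_\ell a_{\ell+1}\le2/\ell.$$
Since $\mathcal L_P(D)\ge\mu(Z\cap B(D))$, this proves the first two assertions.

Finally, suppose that *a)* holds. By Lemma 13, $|\mathcal L_P-\mathcal L_{P_\ell}|\le\mu(\{g>0\}\setminus\{g_\ell>0\})$, and this bound tends to zero. Since $\mathcal L_{P_\ell}\le2$, we also obtain from (14) and (19) that
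$$\mathbb E_{P^{m_\ell}}\mathcal L_{P_\ell}\le1/\ell+2m_\ell a_{\ell+1}\le3/\ell.$$
Hence $\mathbb E_{P^{m_\ell}}\mathcal L_P\to0$. ∎

**Proof of Theorem 7** Letting $r\downarrow0$ in Lemma 3 shows *i)* ⇒ *ii)*, and Proposition 5 shows *ii)* ⇒ *iii)*. Admissible parameters exist by (3), and with them the histogram rule covers cores uniformly. So *iii)* implies both *iv)* and *v)*.

Now suppose that *i)* fails. A rule as in *iv)* satisfies condition *a)* of Theorem 6, and a rule as in *v)* satisfies *b)*. In either case, Theorem 6 yields a $P\in\mathcal P(\psi)$ with a continuous density at which the rule is not consistent. This is a contradiction. ∎

**Proof of Corollary 8** For $\psi(\delta)=2c\delta^\gamma$ we have $I_\psi(0)=(2c)^{-d}\int_0^1\delta^{d(1-\gamma)-1}\,d\delta$, which is infinite exactly for $\gamma=1$. In that case, Lemma 3 and Proposition 5 give both assertions of Theorem 26. For $\gamma<1$, Proposition 5 shows that Theorem 6 applies to the histogram rule, and Theorem 7 excludes all other rules. ∎

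## Appendix E. Proofs related to the minimax rate

**Proof of Theorem 9** *Upper bound.* Use the parameters (3) and let $P\in\mathcal F(\psi,\theta)$. For all $n$ beyond a threshold that does not depend on $P$, Lemma 11 applies with $t=\rho^*+\varepsilon_n$. Put $u:=\rho^*+6\varepsilon_n$. On $\Omega_n$, inequality (8) gives
$$\mathcal L_P\le2\mu(A^*\setminus M_u)+2\mu\big(M_u\setminus M_u^{-\delta_n}\big)+\mu\big((A^*)^{+\delta_n}\setminus A^*\big).$$
Since $X$ is convex, the last two sets lie in $(\partial M_u)^{+\delta_n}$ and $(\partial A^*)^{+\delta_n}$, respectively. By (4), the complement of $\Omega_n$ has probability at most $\varepsilon_n$ for large $n$. Flatness and Lemma 3 now yield
$$\mathbb E_{P^n}\mathcal L_P\le\frac{14}\theta\,\varepsilon_n+\frac6\theta\exp\big(-c_dI_\psi(\delta_n)\big).$$

Since $I_\psi(1/n)\le\ln n$, we have $\varepsilon_n\le\exp(-I_\psi(1/n)/8)$. The function $w\mapsto I_\psi(e^{-w})$ vanishes at $0$ and is concave, because $\omega(e^{-w})$ is nonincreasing in $w$. Hence $I_\psi(\delta_n)\ge I_\psi(1/n)/(4d)$. The upper bound follows with $c_2:=c_d/(4d)$.

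*Lower bound.* Use Appendix C with $\eta=1/16$, and let $\theta\le\delta_0$. For large $n$, choose $J\ge k_0$ with $r_J\le1/n<2r_J$, and put $g_\xi:=a_0\mathbf 1_{K_{J,\xi}}$. By Lemmas 13 and 14, $P_{g_\xi}\in\mathcal P(\psi,\theta)$. By (15), for $s\le\theta$,
$$\mu(A^*\setminus M_{\rho^*+s})=\eta s/a_0+\eta s/\beta_{g_\xi}\le5s\le s/\theta.$$
Hence $P_{g_\xi}\in\mathcal F(\psi,\theta)$.

For any rule, the loss is at least $\mu(B(D)\vartriangle A^*)$, and thus at least the sum over $j$ of
$$\mu\big((B(D)\vartriangle A^*)\cap(S_j\setminus N_J)\big).$$
Let $\xi$ and $\xi'$ differ only in coordinate $j$. For every $D$, the $j$-th terms for $\xi$ and $\xi'$ add up to $\mu(S_j\setminus N_J)$. By (14), the two laws of $D$ have total variation distance at most $na_0r_J\le1/2$. The two expected $j$-th terms therefore add up to at least $\mu(S_j\setminus N_J)/2$. Averaging over all $\xi$ and summing over $j$ shows that the maximal risk is at least $\mu(Q\setminus N_J)/4$.

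To bound this measure, let $x$ be uniformly distributed on $Q$. The binary digits of its coordinates after the fourth place are independent and fair. Let $\mathcal D_k$ be the block of places $\log_2(1/s_k)+1,\dots,k$. Up to null sets, $x\notin W_k$ means that some coordinate has a digit $1$ in $\mathcal D_k$, and $x\notin H_J$ means that every coordinate has a digit $1$ in $\mathcal D_J$.

These events are increasing in the digits. By the inequality of Harris (1960), the probability of an intersection of increasing events of independent bits is at least the product of their probabilities. Since $p_k\le1/2$,
$$\mu(Q\setminus N_J)\ge\mu(Q)\,(1-p_J)^d\prod_{k=k_0}^J(1-p_k^d)\ge2^{-d-1}\exp\Big(-2\sum_{k=k_0}^Jp_k^d\Big).$$
By (12) and $r_J>1/(2n)$, the sum is at most $2\cdot64^d\,(I_\psi(1/n)+\ln32)$. The lower bound follows with $c_1:=4\cdot64^d$. ∎
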